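\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill $\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title[Extrapolation of Joint Tails in Scale Mixture Models]{Extrapolation of Joint Tails in Scale Mixture Models with a Known Weibull-Type Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\X=R\U$ be a scale mixture, where $R$ has a known distribution of Weibull type in the Gumbel max-domain of attraction, and $\U\in[-1,1]^d$ has an unknown distribution. We ask for which $b$ a joint survivor probability of size $n^{-b}$ can be determined from $n$ observations, with vanishing relative error, by confidence intervals that are valid for every distribution of $\U$. We show that some $b>1$ can be reached if and only if the residual dependence index $\eta$ exceeds $1/2$. The ``if'' part assumes a polynomial lower bound on the mass of $\U$ near the relevant edge of its support. The ``only if'' part assumes that $R$ has a regular density and that all coordinates of the threshold are binding. Under these conditions, and for $\eta\in(1/2,1)$, the critical value of $b$ is $1/(2(1-\eta))$ when the support of $\U$ meets each ray in finitely many points. It is $\arccos(2\eta-1)/(\pi(1-\eta))$ when a power of $R$ is gamma distributed and $\U$ has a density bounded below along the direction of the threshold. A single interval, which uses neither $\eta$ nor the support of $\U$, gives all the positive results.
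\end{abstract}

\maketitle

\section{Introduction}
Consider a random vector in $\R^d$, $d\ge2$, of the form
\begin{equation}\label{eq:model}
\X=R\U,\qquad R>0,\quad \U\in[-1,1]^d,
\end{equation}
with $R$ and $\U$ independent. Elliptical and Dirichlet vectors are the standard examples. We suppose throughout that the distribution function $F$ of $R$ has an infinite upper endpoint, and that for a positive function $w$ and some $\lambda\in(0,\infty)$
\begin{equation}\label{eq:gumbel}
\lim_{x\to\infty}\frac{\Fb(x+t/w(x))}{\Fb(x)}=e^{-t},\qquad
\lim_{x\to\infty}\frac{w(sx)}{w(x)}=s^{\lambda-1},\qquad t\in\R,\ s>0,
\end{equation}
where $\Fb:=1-F$. Thus $F$ lies in the Gumbel max-domain of attraction and is of Weibull type. Gaussian vectors have $\lambda=2$.

Fix a direction $\va\in(0,1]^d$ with $\max_i a_i=1$, and put
$$p(x):=P\{\X>x\va\},\qquad V:=\min_{1\le i\le d}U_i/a_i .$$
Let $v_*\le1$ be the upper endpoint of $V$, which we assume positive. For $0<v<v_*$ we have $P\{V>v\}\Fb(x/v)\le p(x)\le\Fb(x/v_*)$, and therefore
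\begin{equation}\label{eq:eta}
\lim_{x\to\infty}\frac{\ln\Fb(x)}{\ln p(x)}=v_*^\lambda=:\eta\in(0,1].
\end{equation}
If $\va=(1,\dots,1)$ and every $U_i$ has upper endpoint $1$, then $\eta$ is the residual dependence index of Ledford and Tawn (1996). We keep this name in general. For a bivariate Gaussian vector with correlation $\rho$ and $\va=(1,1)$ it equals $(1+\rho)/2$.

Hashorva (2012) found the exact asymptotics of $p(x)$ for $d=2$ in two settings: unconstrained dependence with regular variation at an absorbing point (Model A), and functional dependence (Model B). Engelke et al.\ (2019) computed $\eta$ for many other scale constructions. The practical purpose of such formulas is to assess events that are too rare to appear in the sample. Their ingredients, however, depend on the law of $\U$ at the very edge of its support, and a tiny amount of mass beyond that edge changes $p(x)$ completely. This raises the question of how far out the data can determine $p(x)$ at all.

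Several estimators of probabilities beyond the sample are available. Draisma et al.\ (2004) and Drees and de Haan (2015) obtain small relative errors under second order conditions. De Valk (2016) estimates the logarithm of polynomially small probabilities under a large deviation principle. Hashorva (2007) treats elliptical laws, while Wadsworth and Tawn (2013) and Wadsworth and Campbell (2024) extrapolate along rays. These methods rest on the assumption that a pattern seen in the data persists beyond them. We are not aware of an earlier result that identifies the limit of extrapolation in \eqref{eq:model} when the dependence is left free.

We study this limit with $F$ known and the law of $\U$ unknown. A threshold $x_n$ has \emph{depth} $b$ if $p(x_n)=n^{-b+o(1)}$, where $n$ is the sample size. Counting exceedances handles every $b<1$. We look for confidence intervals that are valid for all laws of $\U$ and have vanishing relative length at the true law. Our findings are as follows.
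\begin{itemize}
\item Some depth $b>1$ can be reached if and only if $\eta>1/2$ (Theorem \ref{th:main}). Sufficiency holds for every $F$ satisfying \eqref{eq:gumbel}, given a polynomial lower bound on the tail of $V$ at $v_*$. Necessity requires a regular density of $R$, and that $v_*\va$ lies in the support of $\U$.
\item If $R^\lambda$ is gamma distributed and $\eta>1/2$, every depth below $\arccos(2\eta-1)/(\pi(1-\eta))$ is reached, with no further condition on $\U$. This value is exact when $\U$ has a density bounded below along the direction $\va$ (Theorem \ref{th:kotz}).
\item Suppose that the support of $\U$ meets each ray in finitely many points, and that the conditions of the first item hold. Then for $\eta>1/2$ the exact value is $1/(2(1-\eta))$ (Theorem \ref{th:func}).
\end{itemize}
For $d=2$ and the diagonal direction, $\eta=1/2$ is the index of an independent pair. In this model, then, extrapolation to a depth $b>1$ is possible precisely under positive residual dependence.

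Several of our tools come from other areas. The interval is the projection of a confidence set onto a functional, which Ignatiadis and Wager (2022) call $F$-localisation. The analysis through a modulus of continuity follows Donoho and Liu (1991), and judging a uniformly valid interval by its length at one law follows Cai et al.\ (2013). Chebyshev polynomials and complex analysis were applied to related mixture problems by Wu and Yang (2019) and Polyanskiy and Wu (2019). The closest analytic work is Brown and Grabovsky (2024), who obtain an arcsine exponent for the absolute error in extrapolating a completely monotone function from a fixed interval; see also Demanet and Townsend (2019). In our problem the error is relative, and the noise depends on the unknown law. Moreover, in Theorems \ref{th:main} and \ref{th:func} the function $p$ need not be analytic.

The paper is organised as follows. Section 2 defines the interval and treats unconstrained dependence. Section 3 deals with functional dependence, and Section 4 gives three applications. All proofs are in Section 5.

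\section{Extrapolation Under Unconstrained Dependence}
Let $\cP$ be the set of all laws of the form \eqref{eq:model} with the given $F$. We observe $n$ independent vectors with law $P\in\cP$, and write $\widehat P_n$ for their empirical distribution. The quantities $p$, $v_*$ and $\eta$ always refer to $P$. For another law $P'\in\cP$ we put $p'(x):=P'\{\X>x\va\}$.

Given thresholds $x_n$, a sequence of data-based intervals $I_n$ is \emph{honest} if
$$\liminf_{n\to\infty}\ \inf_{P'\in\cP}P'\{p'(x_n)\in I_n\}\ge0.95 .$$
Any other level in $(0,1)$ leads to the same results. The sequence is \emph{ratio consistent at $P$} if both endpoints of $I_n$, divided by $p(x_n)$, tend to $1$ in $P$-probability.

All our positive results concern one interval. Let $\|\cdot\|$ be the maximum norm. Let $\cA$ consist of the open upper orthants and the truncated cones $\{\vx:\|\vx\|>r,\ \vx/\|\vx\|\in B\}$, where $r>0$ and $B$ is a product of open intervals. Put
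\begin{equation}\label{eq:C}
\cC_n:=\Bigl\{P'\in\cP:\ \bigl|P'(A)^{1/2}-\widehat P_n(A)^{1/2}\bigr|\le\frac{\ln n}{\sqrt n}\ \text{ for all }A\in\cA\Bigr\}.
\end{equation}
Let $\widehat I_n$ be the smallest closed interval containing $\{p'(x_n):P'\in\cC_n\}$, or $[0,1]$ if $\cC_n$ is empty. Its endpoints are the values of two linear programs in the law of $\U$. We show in Section 5 that its coverage tends to $1$ uniformly over $\cP$, so it is honest.

We say that depth $b>0$ is \emph{attained} if $\widehat I_n$ is ratio consistent at $P$ for all thresholds of depth $b$. It is \emph{out of reach} if, for all thresholds of depth $b$, no honest intervals of any kind are ratio consistent at $P$. A number $b^*$ is the \emph{critical depth} if every $b<b^*$ is attained and every $b>b^*$ is out of reach.

We use three conditions.
\begin{itemize}
\item[(A1)] For some $\gamma<\infty$ we have $P\{V>v_*-s\}\ge s^\gamma$ for all small $s>0$.
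\item[(A2)] The point $v_*\va$ belongs to the support of $\U$.
\item[(A3)] $R$ has a density $f$ with $\ln f(r)\sim\ln\Fb(r)$ as $r\to\infty$. For some $m_0>0$, the ratio $f(r)/r^{m_0-1}$ is bounded away from $0$ and $\infty$ on every interval $(0,r_0]$.
\end{itemize}
Condition (A1) is weaker than regular variation of the tail of $V$ at $v_*$. Condition (A2) says that all coordinates of the threshold are binding. Both concern the true law only; honesty is always required over the whole of $\cP$.

\begin{thm}\label{th:main}
Let $F$ be known and satisfy \eqref{eq:gumbel}, and let $P\in\cP$. Every depth $b<1$ is attained. Moreover, there is an absolute constant $c_0>0$ such that the following hold.

(i) If $\eta>1/2$ and {\rm(A1)} holds, then every depth
$$b<1+c_0\,\frac{(2\eta-1)^2}{\sqrt{1-\eta}}$$
is attained. For $\eta=1$ this means every depth.

(ii) If $\eta<1$ and {\rm(A2)}, {\rm(A3)} hold, then every depth
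$$b>\max\Bigl(1,\frac1{2(1-\eta)}\Bigr)$$
is out of reach.

In particular, under {\rm(A1)--(A3)}, honest and ratio consistent intervals exist at some depth $b>1$ if and only if $\eta>1/2$.
\end{thm}

{\bf Remarks:} (a) The value $1/2$ has a simple explanation. A probability of size $n^{-1+\beta}$ is measured with relative error $n^{-\beta/2}$. Between this level and the level $1/n$, the share of the tail that is due to mass of $V$ above $v_*$ grows by a factor of at most $n^{\beta(1-\eta)}$. The measurement wins when $1-\eta<1/2$. The main work in the proof is to show that such mass cannot be masked by altering the law of $V$ below $v_*$.

(b) Part (ii) uses that $sR$ has finite $\chi^2$-divergence from $R$ when $1\le s^\lambda<2$. For Gaussian variances this fact is familiar from the detection of sparse mixtures; see Cai et al.\ (2011).

(c) Knowledge of $w$ alone would not suffice. Replace $F$ by its mixture with a point mass of weight $1/(n\ln n)$ at $2x_n/v_*$. This preserves \eqref{eq:gumbel} and cannot be detected from $n$ observations, yet it makes the joint survivor probability at least $n^{-1+o(1)}$.

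For radii of Kotz type we can drop (A1) and find the exact answer. Define
$$D(\eta):=\frac{\arccos(2\eta-1)}{\pi(1-\eta)},\quad \eta\in[1/2,1),\qquad D(1):=\infty .$$
With $2\eta-1=\cos\theta$ we have $D=2\theta/(\pi(1-\cos\theta))$. Since $1-\cos\theta$ is convex on $[0,\pi/2]$, the function $D$ increases from $D(1/2)=1$ to $\infty$. We shall also use the following condition.
\begin{itemize}
\item[(A4)] For every $v\in(0,v_*)$, the law of $\U$ dominates a positive multiple of Lebesgue measure on a neighbourhood, relative to $[0,1]^d$, of the segment from the origin to $v\va$.
\end{itemize}

\begin{thm}\label{th:kotz}
Let $R^\lambda$ have a known gamma distribution, and let $P\in\cP$ have $\eta>1/2$.

(i) Every depth $b<D(\eta)$ is attained. Further, if $x_n$ has such a depth and $\delta_n\downarrow0$, then in $P$-probability
\begin{equation}\label{eq:unif}
\sup_{P'\in\cC_n}\ \sup_{\vs\in[0,\delta_nx_n]^d}\Bigl|\frac{P'\{\X>x_n\va+\vs\}}{P\{\X>x_n\va+\vs\}}-1\Bigr|\to0 .
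\end{equation}

(ii) If $\eta<1$ and {\rm(A4)} holds, then the critical depth equals $D(\eta)$.
\end{thm}

{\bf Remarks:} (a) As $\eta\uparrow1$ we have $D(\eta)\sim2/(\pi\sqrt{1-\eta})$. Hence the order of growth in Theorem \ref{th:main}(i) cannot be improved. We have not tried to optimise $c_0$.

(b) In part (i) an upper bound on the shape parameter of the gamma law is enough. A gamma variable of smaller shape is the product of one of larger shape and an independent beta variable. The beta factor can be absorbed into $\U$ without changing $\eta$.

\section{Extrapolation For Functional Dependence}
In Model B of Hashorva (2012) the vector $\U$ lies on a curve. We express functional dependence by the following condition, which makes sense in every dimension and involves no smoothness.
\begin{itemize}
\item[(B)] Every ray from the origin meets the support of $\U$ in at most finitely many points.
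\end{itemize}
It holds, for instance, if $g(\U)=1$ almost surely for a continuous function $g$ that is positively homogeneous of degree one. Under (B) the bound of Theorem \ref{th:main}(ii) is exact.

\begin{thm}\label{th:func}
Let $F$ be known and satisfy \eqref{eq:gumbel}. Let $P\in\cP$ satisfy {\rm(A1)} and {\rm(B)}, with $\eta<1$. Then every depth below
\begin{equation}\label{eq:bstar}
b^*=\max\Bigl(1,\frac1{2(1-\eta)}\Bigr)
\end{equation}
is attained. If {\rm(A2)} and {\rm(A3)} hold as well, then $b^*$ is the critical depth.
\end{thm}

{\bf Remarks:} (a) The interval $\widehat I_n$ uses neither the curve nor the fact that (B) holds, and it remains honest when (B) fails.

(b) Let $R^\lambda$ be gamma distributed and $\eta\in(1/2,1)$. For every $\U$ satisfying (A2), the limit of extrapolation lies between $D(\eta)$ and $1/(2(1-\eta))$. Theorems \ref{th:kotz} and \ref{th:func} show that both ends occur.

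\section{Three Applications}
\subsection{Models A and B}
Let $d=2$ and $\va=(1,a)$, and let $F$ be known and satisfy \eqref{eq:gumbel}. In Model A the function $s\mapsto P\{V>1-s\}$ is regularly varying at $0$, so $\eta=1$ and (A1) holds. Provided that $|U_2|\le1$, Theorem \ref{th:main} shows that every depth is attained. This covers Examples 1--3 of Hashorva (2012).

In Examples 4 and 5 of that paper, which belong to Model B, $\U$ lies on an $L_p$-circle or on an ellipse. This curve meets the ray through $\va$ at a point $\va/a_\rho$ with $a_\rho>1$, and $\eta=a_\rho^{-\lambda}$ for the directions considered there. If $|U_1|$ has a positive continuous density on $(0,1)$, then (A1), (A2) and (B) hold. Under (A3) the critical depth is therefore
$$\max\Bigl(1,\frac{a_\rho^\lambda}{2(a_\rho^\lambda-1)}\Bigr).$$

\subsection{The Bivariate Gaussian Law}
Let $P$ be Gaussian with standard margins and correlation $\rho\in(-1,1)$, and let $\va=(1,1)$. For each $k\ge2$, $P$ belongs to the model in which $R^2$ is chi-squared with $k$ degrees of freedom. This model contains all mixtures of centred bivariate Gaussian laws with variances at most $1$. For $k=2$ the vector $\U$ lies on an ellipse. For $k\ge3$ it has a positive continuous density inside that ellipse.

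If $\rho\le0$, the critical depth is $1$ for every $k$. If $\rho>0$, it equals
$$\frac1{1-\rho}\quad\text{for }k=2,\qquad\qquad\frac{2\arccos\rho}{\pi(1-\rho)}\quad\text{for }k\ge3 .$$
For $\rho=1/2$ the limits of extrapolation are thus $n^{-2}$ and $n^{-4/3}$, respectively.

\subsection{The Conditional Excess Distribution}
Hashorva (2012) approximates the law of $\X-x\va$ given $\X>x\va$ on the scale $1/w(x)=o(x)$, and obtains different limits in the two models. Under the assumptions of Theorem \ref{th:kotz} there is no need to choose between them. Let $x_n$ have depth $b<D(\eta)$, and let $P'$ be any element of $\cC_n$. By \eqref{eq:unif},
$$\frac{P'\{w(x_n)(\X-x_n\va)>\vs\mid\X>x_n\va\}}{P\{w(x_n)(\X-x_n\va)>\vs\mid\X>x_n\va\}}\to1$$
in probability, locally uniformly in $\vs\in[0,\infty)^d$. This holds whether or not the excess distribution has a limit. For $b>1$ the conditioning event contains no observation, with probability tending to one.

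\section{Proofs}
We fix $P$ and thresholds $x_n$ of depth $b$. The letters $c,C$ denote positive constants that depend neither on $n$ nor on $P'$. Inequalities are meant for large $n$. Expectations under $P$ and $P'$ are written $E$ and $E'$.

\subsection*{Reduction to a deterministic problem}
We use the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron et al.\ (2005), Theorem 5.1. They state that each of
$$\sup_{A\in\cA}\frac{P(A)-\widehat P_n(A)}{P(A)^{1/2}},\qquad\sup_{A\in\cA}\frac{\widehat P_n(A)-P(A)}{\widehat P_n(A)^{1/2}}$$
exceeds $\ve$ with probability at most $4\mathcal S(2n)e^{-n\ve^2/4}$. Here $\mathcal S(2n)$ is the largest number of subsets that $\cA$ cuts out of $2n$ points. The members of $\cA$ are boxes in the coordinates $\vx$ or $(\|\vx\|,\vx/\|\vx\|)$, so $\mathcal S$ grows polynomially. Take $\ve=\ln n/\sqrt n$ and use $|\sqrt s-\sqrt t|\le|s-t|/\sqrt{\max(s,t)}$. It follows that $\cC_n$ contains the true law with probability tending to $1$, uniformly over $\cP$. Thus $\widehat I_n$ is honest.

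Define $N$ by $e^{-N}=2\ln n/\sqrt n$, so that $2N\sim\ln n$. Call $P'\in\cP$ a \emph{neighbour} of $P$ if
\begin{equation}\label{eq:nb}
|P'(A)^{1/2}-P(A)^{1/2}|\le e^{-N},\qquad A\in\cA .
\end{equation}
When $P\in\cC_n$, all members of $\cC_n$ are neighbours. Hence depth $b$ is attained once we show that $p'(x_n)/p(x_n)\to1$ for every sequence of neighbours. For $b<1$ this is immediate from \eqref{eq:nb}, and so is \eqref{eq:unif}. From now on $b\ge1$.

To show that $b$ is out of reach, it suffices to find laws $P'\in\cP$, depending on $n$, with
\begin{equation}\label{eq:lecam}
n\int\Bigl(\frac{dP'}{dP}-1\Bigr)^2dP\to0,\qquad\frac{p'(x_n)}{p(x_n)}\to\infty .
\end{equation}
Indeed, the first relation makes the total variation distance between the laws of the two samples tend to $0$. Intervals that are ratio consistent at $P$ then contain $p'(x_n)$ with $P'$-probability tending to $0$.

\subsection*{Notation}
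Put $Q(r):=P\{R^\lambda>r\}$ and $H:=-\ln Q$. By Resnick (1987), Proposition 1.4, $\Fb(x)$ is asymptotically a constant multiple of $\exp(-\int_{x_0}^xw_0(t)\,dt)$ with $w_0\sim w$. The uniform convergence theorem and Karamata's theorem (Bingham et al.\ (1987)) then give $-\ln\Fb(x)\sim xw(x)/\lambda$, and
\begin{equation}\label{eq:H}
\ln\frac{Q(r/y)}{Q(r)}=(1+o(1))H(r)\Bigl(1-\frac1y\Bigr)+o(1),\qquad r\to\infty,
\end{equation}
uniformly for $y$ in compact subsets of $(0,\infty)$. In particular, $H$ is regularly varying with index $1$.

Let
$$Y:=\frac{\max(V,0)^\lambda}{\eta},\qquad S(z):=P\{R^\lambda Y>z\}=p\bigl((\eta z)^{1/\lambda}\bigr),$$
and define $S'$ in the same way under $P'$, with the same number $\eta$. Then $Y\le1$ under $P$, and $Y\le1/\eta$ under every $P'\in\cP$. Finally, put
$$r_n:=\frac{x_n^\lambda}{\eta},\qquad L:=H(r_n),\qquad k(y):=\frac{Q(r_n/y)}{Q(r_n)},\quad k(0):=0 .$$
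The function $k$ is non-decreasing. By independence and \eqref{eq:eta},
$$\frac{p'(x_n)}{p(x_n)}=\frac{E'k(Y)}{Ek(Y)},\qquad L\sim b\ln n\sim2bN .$$
For a neighbour $P'$, \eqref{eq:nb} gives
\begin{equation}\label{eq:diff}
|S'-S|\le e^{-N}(\sqrt S+\sqrt{S'})\le2e^{-N}\sqrt S+e^{-2N}.
\end{equation}

In the next three lemmas $\eta>1/2$ and $P'$ is a neighbour of $P$. For a box $B$ as in the definition of $\cA$, let $Y_B:=\|\U\|^\lambda$ if $\U\ne0$ and $\U/\|\U\|\in B$, and $Y_B:=0$ otherwise. For a polynomial $q(y)=\sum_jq_jy^j$ put $|q|_*:=\sum_j|q_j|6^j$. This norm is submultiplicative.

\begin{lem}\label{lem:mom}
For every polynomial $q$ we have $|E'q(Y)-Eq(Y)|\le Ce^{-N}|q|_*$, where $C$ depends only on $F$. The same holds with $Y_B$ in place of $Y$.
\end{lem}
\begin{proof}
Since $H$ is regularly varying with index $1$, we have $\sqrt{Q(z)}\le CQ(z/3)$ for all $z>0$. As $Y\le2$, both $S(z)$ and $S'(z)$ are at most $Q(z/2)$. So \eqref{eq:diff} gives $|S'(z)-S(z)|\le Ce^{-N}Q(z/6)$. Integrating against $jz^{j-1}dz$, for $j\ge1$, yields
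$$ER^{\lambda j}\,|E'Y^j-EY^j|\le Ce^{-N}6^jER^{\lambda j},$$
and $ER^{\lambda j}$ is finite. The argument for $Y_B$ is the same, because $Y_B\le1$ and $\{R^\lambda Y_B>z\}$ is the event that $\X$ falls in a member of $\cA$.
\end{proof}

Put $J:=\lfloor N/8\rfloor\sim L/(16b)$. Define the random variable $\tau\ge0$ by $\cosh^2\tau=\max(Y,1)$. Thus $\tau=0$ under $P$, and $1-1/Y=\tanh^2\tau$ when $Y\ge1$.

\begin{lem}\label{lem:cheb}
For every $s\ge0$ we have $E'[e^{J\tau};\tau>s]\le6e^{-Js}$. If $q$ is a polynomial of degree at most $J/2$ with $|q|\le K$ on $[0,1]$, then
$$|E'q(Y)-Eq(Y)|\le CJKe^{-N/2},\qquad E'[\,|q(Y)|;\tau>s]\le6Ke^{-Js}.$$
\end{lem}
\begin{proof}
Let $\Pi_j$ be the Chebyshev polynomial of $[0,1]$, so that $\Pi_j(\cos^2\zeta)=\cos2j\zeta$. Its roots are positive, so its coefficients alternate in sign, and $|\Pi_j|_*=|\Pi_j(-6)|\le26^j\le e^{4j}$. Lemma \ref{lem:mom} gives
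\begin{equation}\label{eq:cheb}
|E'\Pi_j(Y)-E\Pi_j(Y)|\le Ce^{-N/2},\qquad j\le J .
\end{equation}
We have $|\Pi_J|\le1$ on $[0,1]$, and $\Pi_J(Y)=\cosh2J\tau$ when $Y\ge1$. Hence $e^{2J\tau}\le2\Pi_J(Y)+3$, and \eqref{eq:cheb} yields $E'e^{2J\tau}\le6$. This implies the first claim.

The coefficients of $q$ in the basis $(\Pi_j)$ are at most $2K$ in modulus, so \eqref{eq:cheb} gives the second claim. By the extremal property of Chebyshev polynomials, $|q(y)|\le K\Pi_{\deg q}(y)$ for $y\ge1$. Thus $|q(Y)|\le Ke^{J\tau}$, and the third claim follows from the first.
\end{proof}

The next lemma shows that only mass at a positive distance above $v_*$ can prevent ratio consistency.

\begin{lem}\label{lem:red}
Assume {\rm(A1)}, and fix $\tau_0>0$ with $\tanh\tau_0<1/(32b)$. If a sequence of neighbours satisfies
\begin{equation}\label{eq:far}
E'[k(Y);\tau>\tau_0]\le e^{-cL}
\end{equation}
for some $c>0$, then $p'(x_n)/p(x_n)\to1$.
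\end{lem}
\begin{proof}
Put $\tau_1:=L^{-3/4}$ and $y_1:=\cosh^2\tau_1$. On $\{\tau\le\tau_0\}$, relation \eqref{eq:H} gives $k(Y)\le2\exp(2L\tanh^2\tau)\le2e^{J\tau}$. By Lemma \ref{lem:cheb} and \eqref{eq:far},
\begin{equation}\label{eq:near}
E'[k(Y);\tau>\tau_1]\le\exp(-cL^{1/4}).
\end{equation}

We now approximate $k$ on $[0,y_1]$. The function $g(\phi):=k(y_1\cos^2\phi)$ is even and $\pi$-periodic, and $0\le g\le k(y_1)\le2$ by \eqref{eq:H}. Fix an integer $s$ with $2s-1\ge4(\gamma+1)$, and let $\ell:=\lfloor J/(2s)\rfloor$. Consider the Jackson kernel, that is, the probability density on $[-\pi/2,\pi/2]$ proportional to $(\sin\ell\phi/\sin\phi)^{2s}$. It is a cosine polynomial in $2\phi$ of degree at most $J/2$. Its normalising integral is of order $\ell^{2s-1}$, so its mass outside $[-\tau_1,\tau_1]$ is $O((\ell\tau_1)^{1-2s})=O(L^{-\gamma-1})$. The convolution of $g$ with this kernel equals $q(y_1\cos^2\phi)$ for a polynomial $q$ of degree at most $J/2$, and $0\le q\le2$ on $[0,y_1]$.

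Let $|\phi|\le\pi/2$ and $|\phi'-\phi|\le\tau_1$. If $|\phi|\le L^{-1/3}$, then $\cos^2\phi'/\cos^2\phi=1+o(1/L)$, and \eqref{eq:H} gives $g(\phi')/g(\phi)\to1$ uniformly. Otherwise both $g(\phi)$ and $g(\phi')$ are at most $k(1-L^{-2/3}/2)\le\exp(-L^{1/3}/3)$. Consequently
$$|q-k|\le o(1)\,k+O(L^{-\gamma-1})\qquad\text{uniformly on }[0,y_1].$$
Combine this with \eqref{eq:near} and with the two bounds for $q$ in Lemma \ref{lem:cheb}, the second taken at $\tau_1$. We obtain
$$|E'k(Y)-Ek(Y)|\le o(1)\bigl(E'k(Y)+Ek(Y)\bigr)+O(L^{-\gamma-1}).$$
By (A1) and \eqref{eq:H}, $Ek(Y)\ge k(1-1/L)P\{Y>1-1/L\}\ge cL^{-\gamma}$, and the claim follows.
\end{proof}

\noindent\textsc{Proof of Theorem} \ref{th:main}(i).
Put $\xi:=2\eta-1$. We show that $b$ is attained if either $b<1/(32\sqrt{1-\eta})$ or $b\le1+10^{-5}\xi^2$. Using the first range when $\sqrt{1-\eta}<1/64$ and the second otherwise, we obtain the theorem with $c_0=10^{-7}$.

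In the first case choose $\tau_0>0$ with $\sqrt{1-\eta}\le\tanh\tau_0<1/(32b)$. Since $Y\le1/\eta$, the event $\{\tau>\tau_0\}$ is empty, and Lemma \ref{lem:red} applies.

In the second case we verify \eqref{eq:far} by using the data at a level $r$ just inside the range of the sample. Set
$$\kappa:=\frac\xi{1000},\qquad\beta:=\frac\kappa{20},\qquad\tau_0:=\frac\kappa2,\qquad r:=\Bigl(\frac1b-\beta\Bigr)r_n,\qquad h:=H(r).$$
Then $h=2N-\beta L+o(L)$, $0.9L\le h\le L$, $J\ge L/17$ and $\tanh\tau_0<1/(32b)$.

\emph{Step 1: an entire kernel.} Let $k_0(y):=Q(r/y)/Q(r)$ for $y\ge1/2$, and $k_0(y):=0$ for $y<1/2$. This function need not be smooth, so we average over the level. Put $M:=\lfloor h/(5\kappa^2)\rfloor$, and let $G$ be an independent gamma variable with shape $M$ and mean $1$. Define
$$k_1(y):=Ek_0(y/G)=\frac{M^M}{\Gamma(M)}\int_{1/2}^\infty k_0(t)\Bigl(\frac yt\Bigr)^Me^{-My/t}\,\frac{dt}t .$$
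The integral is an entire function of $y$, and
\begin{equation}\label{eq:cplx}
|k_1(y)|\le e^{2M(|y|-\operatorname{Re}y)}\,k_1(|y|),\qquad y\in\mathbb C .
\end{equation}

Uniformly in $t>0$ we have $k_0(t)\le e^{o(L)}t^h$. For $t\in[1/2,3]$ this follows from \eqref{eq:H} and $1-1/t\le\ln t$, and for $t>3$ from $k_0\le e^h$. Further,
$$EG^{-h}=\frac{M^h\Gamma(M-h)}{\Gamma(M)}\le\Bigl(\frac M{M-h-1}\Bigr)^h\le e^{2h^2/M}.$$
Therefore $k_1(|y|)\le\exp\{h(|y|-1)+10\kappa^2h+o(L)\}$.

Now let $y=\cos^2(\phi+i\sigma)$ with $\phi$ real and $|\sigma|\le\kappa$. Then
$$|y|-1=\sinh^2\sigma-\sin^2\phi,\qquad|y|-\operatorname{Re}y=2\sin^2\phi\,\sinh^2\sigma .$$
Since $4\sinh^2\sigma\le5\kappa^2\le h/M$, the exponent in \eqref{eq:cplx} is at most $h\sin^2\phi$. The terms in $\sin^2\phi$ cancel, and we get
\begin{equation}\label{eq:K}
|k_1(\cos^2\zeta)|\le K:=e^{12\kappa^2L},\qquad|\operatorname{Im}\zeta|\le\kappa .
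\end{equation}

\emph{Step 2: the information at level $r$.} The truncation in the definition of $k_0$ changes it by at most $Q(2r)/Q(r)=e^{-h+o(L)}$. Up to this error, $Ek_1(Y)$ equals $e^hES(rG)$, and likewise under $P'$. In particular $ES(rG)\le2Ke^{-h}$ by \eqref{eq:K}. Now \eqref{eq:diff} and Jensen's inequality give
\begin{equation}\label{eq:data}
|E'k_1(Y)-Ek_1(Y)|\le2\sqrt{2K}\,e^{h/2-N}+e^{h-2N}+e^{-h+o(L)}\le Ke^{-\beta L/2+o(L)}.
\end{equation}

\emph{Step 3: removing the contribution of $\{\tau\le\tau_0\}$.} The function in \eqref{eq:K} is even and $\pi$-periodic. Its Fourier series is $\sum_{j\ge0}c_j\cos2j\zeta$ with $|c_j|\le2Ke^{-2j\kappa}$. Let $q:=\sum_{j\le J/2}c_j\Pi_j$. Then $|q|\le CK$ on $[0,1]$. On $\{\tau\le\tau_0\}$ we have $|\Pi_j(Y)|\le e^{j\kappa}$, so that
\begin{equation}\label{eq:rem}
|k_1(Y)-q(Y)|\le CKe^{-J\kappa/2}\qquad\text{on }\{\tau\le\tau_0\}.
\end{equation}
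Omitting the argument $Y$, write
\begin{align*}
E'[k_1;\tau>\tau_0]={}&(E'k_1-Ek_1)+E[k_1-q]+E'[q-k_1;\tau\le\tau_0]\\
&+(Eq-E'q)+E'[q;\tau>\tau_0].
\end{align*}
The first term is bounded by \eqref{eq:data}, the next two by \eqref{eq:rem}, and the last two by Lemma \ref{lem:cheb}. As $J\kappa\ge\beta L$, we conclude that
$$E'[k_1(Y);\tau>\tau_0]\le Ke^{-\beta L/2+o(L)}.$$

\emph{Step 4: passing from $r$ to $r_n$.} Since $k_0$ is non-decreasing, $k_1\ge k_0\,P\{G\le1\}\ge k_0/3$ on $[0,\infty)$. For $1\le y\le1/\eta$, relation \eqref{eq:H} gives
$$\ln\frac{k(y)}{k_0(y)}\le\Bigl(1-\frac1b+\beta\Bigr)(1-\eta)L+o(L).$$
Recall that $1-\eta=(1-\xi)/2$ and $1-1/b\le10^{-5}\xi^2$. Hence
$$\limsup_{n\to\infty}\frac1L\ln E'[k(Y);\tau>\tau_0]\le12\kappa^2-\frac{\beta\xi}2+\frac{10^{-5}\xi^2}2=(12-25+5)10^{-6}\xi^2<0 .$$
This is \eqref{eq:far}, and Lemma \ref{lem:red} completes the proof. \QED

\noindent\textsc{Proof of Theorem} \ref{th:main}(ii).
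By the assumption on $b$ we can choose $y_0$ with $1<y_0<\min(2,1/\eta)$ and $b(1-1/y_0)>1/2$. Fix $y_2\in(y_0/2,1)$ and put $s:=(y_0/Y)^{1/\lambda}$. At $\U=v_*\va$ we have $Y=1$ and $s\U=(y_0\eta)^{1/\lambda}\va\in(0,1)^d$. So $v_*\va$ has a neighbourhood $O$ on which $Y\ge y_2$ and $s\U\in[0,1]^d$. By (A2), $P\{\U\in O\}>0$.

Let $P_0$ and $P_1$ be the laws of $R\U$ and $Rs\U$ given $\U\in O$. Then $P_1\in\cP$, and $Y=y_0$ under $P_1$. On $\{\U\in O\}$ we have $1\le s^\lambda\le y_0/y_2<2$ almost surely, and uniformly for such $s$
$$\int_0^\infty\frac{f(r/s)^2}{s^2f(r)}\,dr\le C .$$
Indeed, by (A3) the integrand is $O(r^{m_0-1})$ on bounded intervals, and its logarithm is $(2s^{-\lambda}-1+o(1))\ln\Fb(r)$ as $r\to\infty$. Thus, given $\U\in O$, the law of $(sR,\U)$ has a square integrable density with respect to that of $(R,\U)$. This property passes to the images $P_1$ and $P_0$ by Jensen's inequality. Since $P\ge P\{\U\in O\}P_0$, we get $dP_1/dP\in L^2(P)$.

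Let $\ve_n:=1/(\sqrt n\ln n)$ and $P':=(1-\ve_n)P+\ve_nP_1\in\cP$. The first relation in \eqref{eq:lecam} holds. Since $Ek(Y)\le1$,
$$\frac{p'(x_n)}{p(x_n)}\ge\ve_nk(y_0)=n^{b(1-1/y_0)-1/2+o(1)}\to\infty,$$
which is the second. \QED

\noindent\textsc{Proof of Theorem} \ref{th:kotz}(i).
After rescaling $\X$, we may assume that $R^\lambda$ has density $z^{m-1}e^{-z}/\Gamma(m)$. Then $r_n\sim L\sim2bN$, and $Q(z)\le Cz^me^{-z}$ for $z\ge1$. Put $T:=1/Y\in[\eta,\infty]$, so that $T\ge1$ under $P$. Conditioning on $R$ gives
\begin{equation}\label{eq:lap}
S(z)=\frac{z^m}{\Gamma(m)}\int_\eta^\infty e^{-zt}t^{m-1}P\{T\le t\}\,dt,
\end{equation}
and the same formula holds under $P'$. Let $P'$ be a neighbour of $P$.

\emph{Step 1: the mass of $T$ below $1$.} Let
$$\Phi(t):=\cosh\Bigl(\frac{2N}\pi\arccos(2t-1)\Bigr).$$
The principal arccosine changes sign across $[1,\infty)$, and $\cosh$ is even. Hence $\Phi$ is holomorphic for $\operatorname{Re}t>0$ and continuous for $\operatorname{Re}t\ge0$. We have
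$$|\Phi|\le e^{2N}\ \text{ for }\operatorname{Re}t\ge0,\qquad|\Phi|\le e^N\ \text{ for }\operatorname{Re}t\ge\tfrac12,\qquad|\Phi|\le1\ \text{ on }[1,\infty).$$
Put $\Psi(t):=\Phi(t)e^{-t}(1+t)^{-2}$ and $\psi(z):=(2\pi i)^{-1}\int_{\operatorname{Re}t=\sigma}\Psi(t)e^{zt}dt$. This integral does not depend on $\sigma\ge0$. Letting $\sigma\to\infty$ shows that $\psi(z)=0$ for $z<1$. Taking $\sigma=0$ and $\sigma=1/2$ gives
$$|\psi(z)|\le C\min(e^{2N},e^{N+z/2}).$$
By Fourier inversion, $\Psi(t)=\int_1^\infty\psi(z)e^{-zt}dz$ for $t>0$. So \eqref{eq:lap} and Fubini's theorem yield
$$\int_\eta^\infty\Psi(t)t^{m-1}\bigl(P'\{T\le t\}-P\{T\le t\}\bigr)dt=\Gamma(m)\int_1^\infty\psi(z)\frac{S'(z)-S(z)}{z^m}\,dz .$$

By \eqref{eq:diff} and $S\le Q$, the integrand on the right is bounded by a constant. For $z>4N$ we use instead $|S'-S|(z)\le Q(z/2)$, which shows that this range contributes $O(1)$. So the right side is $O(N)$. On the left, the range $t\ge1$ contributes $O(1)$, and $P\{T\le t\}=0$ for $t<1$. Therefore
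\begin{equation}\label{eq:mass}
\int_\eta^1\Phi(t)P'\{T\le t\}\,dt\le CN .
\end{equation}

Fix $b'\in(b,D(\eta))$ and put $r':=2b'N$. Since $D$ is increasing,
$$2\Phi(t)\ge e^{2N(1-t)D(t)}\ge e^{r'(1-t)},\qquad t\in[\eta,1).$$
Split the integral \eqref{eq:lap} for $S'(r')$ at $t=1$ and apply \eqref{eq:mass}. This gives
\begin{equation}\label{eq:log}
S'(r')\le CN(r')^me^{-r'}+Q(r')=e^{-r'+o(L)} .
\end{equation}

\emph{Step 2: relative accuracy at $r_n$.} By \eqref{eq:lap}, the function $\Delta(z):=z^{-m}e^z(S'-S)(z)$ extends holomorphically to $\operatorname{Re}z>0$. On the line $\operatorname{Re}z=\sigma$ its modulus is at most $\sigma^{-m}e^\sigma(S+S')(\sigma)$, which is a convex function of $\sigma$. This bound is $O(1)$ at $\sigma=1$, and it is at most $e^{o(L)}$ at $\sigma=r'$ by \eqref{eq:log}. So $|\Delta|\le e^{o(L)}$ in the strip $1\le\operatorname{Re}z\le r'$. On the segment $[N/2,N]$, inequality \eqref{eq:diff} gives $|\Delta|\le Ce^{-N/2}$.

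Consider the strip $N/4<\operatorname{Re}z<r'$ slit along this segment. After division by $N$ it is a fixed domain, and $r_n/N$ tends to its interior point $2b$. The harmonic measure of the slit, seen from $r_n$, is therefore bounded below. By the two-constant theorem (Ransford (1995), Section 4.3), $\ln|\Delta(r_n)|$ is at most the average of the logarithms of the two bounds with respect to harmonic measure. Hence $|\Delta(r_n)|\le e^{-cL}$. Since $S(r_n)=e^{-r_n+o(L)}$ by \eqref{eq:eta}, we obtain $S'(r_n)/S(r_n)\to1$.

To prove \eqref{eq:unif}, take any $\vs_n\in[0,\delta_nx_n]^d$. Write $x_n\va+\vs_n=\tilde x_n\va_n$ with $\|\va_n\|=1$, so that $\tilde x_n\sim x_n$ and $\va_n\to\va$. Define $\eta_n$, $T$, $S$ and $r_n$ from $\va_n$ and $\tilde x_n$. Then $\eta_n\to\eta$. Also $S(r_n)=e^{-r_n+o(L)}$, because this probability lies between $p((1+C\delta_n)x_n)$ and $p(x_n)$. The constants in both steps do not depend on the direction, and $b'<D(\eta_n)$ for large $n$. So the argument applies unchanged. \QED

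\noindent\textsc{Proof of Theorem} \ref{th:kotz}(ii).
We keep the notation above and let $b>D(\eta)$. Choose $t_0>\eta$ close to $\eta$, $t_1>1$ close to $1$, and $\ve>0$ small, so that $t_1/2<t_0$ and
\begin{equation}\label{eq:omega}
0<\omega:=\frac2\pi\arccos\Bigl(\frac{2t_0}{t_1}-1\Bigr)<2b(1-t_0-\ve).
\end{equation}
We shall add mass near $T=t_0$ and mask it by a signed measure on $[t_1,\infty)$.

\emph{Step 1: the masking measure.} Let $N_1:=\ln(\sqrt n\ln n)$ and $t(\theta):=t_1(1+\cos\theta)/2$. For $z\ge0$ the function $\exp\{-2N_1\theta/\pi-zt(\theta)\}$ is holomorphic and bounded in the strip $0\le\operatorname{Re}\theta\le\pi/2$. On the left edge, $t(\theta)\in[t_1,\infty)$ and $|e^{-2N_1\theta/\pi}|=1$. On the right edge the function has modulus $e^{-N_1-zt_1/2}$.

Apply the Poisson formula of the strip at $\theta=\pi\omega/2$, where $t(\theta)=t_0$, and take real parts. The left edge produces a signed measure $\nu$ on $[t_1,\infty)$, independent of $z$ and of total variation at most $1$. The measure $\mu:=e^{-\omega N_1}\delta_{t_0}-\nu$ then satisfies
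$$\Bigl|\int e^{-zt}\mu(dt)\Bigr|\le e^{-N_1-zt_1/2},\qquad z\ge0 .$$
Put $\varphi(t):=t^{-m}e^{-t}\mu([t-\ve,t])$. This function vanishes for $t<t_0$ and satisfies $|\varphi(t)|\le Ce^{-t}$. It is non-negative for $t<t_1$, and at least $ce^{-\omega N_1}$ on $[t_0,t_0+\ve]$. Applying the last display at $z+1$ gives
\begin{equation}\label{eq:phi}
\Bigl|\int t^me^{-zt}\varphi(t)\,dt\Bigr|\le e^{-N_1-zt_1/2},\qquad z\ge0 .
\end{equation}

\emph{Step 2: a perturbation of the law of $\U$.} Let $\boldsymbol\Theta$ be uniform on $\{a_1\}\times\prod_{i\ge2}[a_i,(1+\ve')a_i]$, where $\ve'>0$ and $(1+\ve')^\lambda\le t_0/\eta$. For $t\ge t_0$ the point $(\eta/t)^{1/\lambda}\boldsymbol\Theta$ lies in $[0,1]^d$ and has $T=t$. Denote by $\Lambda_\varphi$ the image under this map of the product of $\varphi(t)dt$ and the law of $\boldsymbol\Theta$.

Fix $1<t_2<t_3<t_1$, and let $\varphi_0(t):=e^{-t}\mathbf 1\{t\ge t_2\}$. The Jacobian of the map is a constant multiple of a power of $t$, so $\Lambda_{\varphi_0}$ has a bounded Lebesgue density. For small $\ve'$ it is carried by an arbitrarily small neighbourhood of the segment from the origin to $(\eta/t_2)^{1/\lambda}\va$. By (A4), the law $\Lambda$ of $\U$ therefore dominates $c\Lambda_{\varphi_0}$. Consequently, for a small fixed $c_1>0$, the measure $\Lambda+c_1\Lambda_\varphi$ is non-negative. Normalise it to a probability, and let $P'\in\cP$ be the resulting law of $R\U$.

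\emph{Step 3: verification of \eqref{eq:lecam}.} Use the coordinates $\vx=(\eta z)^{1/\lambda}\boldsymbol\Theta$. Multiplication by $R$ turns $\Lambda_\varphi$ into the product of $g_\varphi(z)dz$ and the law of $\boldsymbol\Theta$, where
$$g_\varphi(z):=\frac{z^{m-1}}{\Gamma(m)}\int t^me^{-zt}\varphi(t)\,dt .$$
We have $g_{\varphi_0}(z)\ge cz^{m-1}e^{-zt_3}$. Together with \eqref{eq:phi} this gives
$$\int_0^\infty\frac{g_\varphi^2}{g_{\varphi_0}}\,dz\le Ce^{-2N_1}\int_0^\infty z^{m-1}e^{-(t_1-t_3)z}dz\le Ce^{-2N_1}.$$
Since $\Lambda\ge c\Lambda_{\varphi_0}$, the perturbation of $P$ has a density with respect to $P$ whose $L^2(P)$-norm is $O(e^{-N_1})$. In particular the normalising constant is $1+O(e^{-N_1})$. As $ne^{-2N_1}\to0$, the first relation in \eqref{eq:lecam} follows. Finally $P'\{T\le t_0+\ve\}\ge ce^{-\omega N_1}$, so by \eqref{eq:omega}
$$\frac{p'(x_n)}{p(x_n)}\ge ce^{-\omega N_1}k\Bigl(\frac1{t_0+\ve}\Bigr)=n^{b(1-t_0-\ve)-\omega/2+o(1)}\to\infty .$$
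Thus $b$ is out of reach, and part (i) completes the proof. \QED

\noindent\textsc{Proof of Theorem} \ref{th:func}.
In view of Theorem \ref{th:main}, it remains to attain $b$ when $\eta>1/2$ and $1\le b<1/(2(1-\eta))$. Fix $\tau_0$ as in Lemma \ref{lem:red}, and let $\Sigma$ be the support of $\U$ under $P$. Let $\Sigma_1$ be the set of points of $[-1,1]^d$ at which $Y\ge\cosh^2\tau_0$. It is compact and disjoint from $\Sigma\cup\{0\}$. We claim that for every $\ve>0$ all neighbours satisfy
\begin{equation}\label{eq:out}
P'\{\U\in\Sigma_1\}\le Ce^{-(1-\ve)N}.
\end{equation}

Fix $\boldsymbol\theta$ with $\|\boldsymbol\theta\|=1$. By (B) there is a real polynomial $q$ whose roots are exactly $0$ and the numbers $r^\lambda$ with $r>0$ and $r\boldsymbol\theta\in\Sigma$. Let the box $B$ shrink to $\boldsymbol\theta$. By compactness, $q(Y_B)$ tends to $0$ uniformly on $\Sigma$, while $|q(Y_B)|$ stays bounded away from $0$ on the part of $\Sigma_1$ with direction in $B$. Multiplying $q$ by a constant, we may assume that it is at least $1$ in modulus there, for all small $B$.

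Choose $\delta>0$ with $|q|_*^{2\delta}\le e^\ve$. Then choose $B\ni\boldsymbol\theta$ so small that also $|q(Y_B)|\le e^{-1/\delta}$ on $\Sigma$. With $j:=\lceil\delta N\rceil$, Lemma \ref{lem:mom} gives
$$P'\{\U\in\Sigma_1,\ \U/\|\U\|\in B\}\le E'q(Y_B)^{2j}\le e^{-2N}+Ce^{-N}|q|_*^{2j}\le Ce^{-(1-\ve)N}.$$
Finitely many such boxes cover the unit sphere, which proves \eqref{eq:out}.

By \eqref{eq:out} and \eqref{eq:H},
$$E'[k(Y);\tau>\tau_0]\le Ck(1/\eta)e^{-(1-\ve)N}=\exp\Bigl\{\Bigl(1-\eta-\frac{1-\ve}{2b}+o(1)\Bigr)L\Bigr\}.$$
For small $\ve$ this gives \eqref{eq:far}, and Lemma \ref{lem:red} applies. \QED

\begin{thebibliography}{99}
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{BBL} Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
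\bibitem{BG} Brown, H.J., Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\bibitem{CJJ} Cai, T.T., Jeng, X.J., Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. B} 73, 629--662.
\bibitem{CLX} Cai, T.T., Low, M.G., Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.
\bibitem{dV} de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes} 19, 687--717.
\bibitem{DT} Demanet, L., Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\bibitem{DL} Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem{DDFH} Draisma, G., Drees, H., Ferreira, A., de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli} 10, 251--280.
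\bibitem{DH} Drees, H., de Haan, L. (2015). Estimating failure probabilities. \emph{Bernoulli} 21, 957--1001.
\bibitem{EOW} Engelke, S., Opitz, T., Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.
\bibitem{H07} Hashorva, E. (2007). Tail asymptotics and estimation for elliptical distributions. arXiv:0708.1965.
\bibitem{H12} Hashorva, E. (2012). Exact tail asymptotics in bivariate scale mixture models. \emph{Extremes} 15, 109--128. Example numbers refer to the arXiv version.
\bibitem{IW} Ignatiadis, N., Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
\bibitem{LT} Ledford, A.W., Tawn, J.A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.
\bibitem{PW} Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
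\bibitem{Ra} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem{Re} Resnick, S.I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.
\bibitem{WC} Wadsworth, J.L., Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. \emph{J. R. Stat. Soc. B} 86, 1243--1265.
\bibitem{WT} Wadsworth, J.L., Tawn, J.A. (2013). A new representation for multivariate tail probabilities. \emph{Bernoulli} 19, 2689--2714.
\bibitem{WY} Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\end{thebibliography}

\end{document}
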